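# Pseudolinearity and algebraicity in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the order induced by a $C^\infty$ vector function which is pseudolinear with respect to a cone and has no stationary points. Almost every line on the boundary of the cones of improvement carries a distinguished point, its focus. We prove that, locally on a dense open set, almost all these lines either have their focus on one algebraic hypersurface or lie in the level sets of finitely many scalar pseudolinear functions. This holds for every ordering cone, number of criteria and rank. For orders with smooth, positively curved cones in at least three variables we prove a converse. If the foci lie on an algebraic hypersurface then, locally off that hypersurface, the order is induced by a rational function which is pseudolinear for a suitable cone.

**Key Words** Pseudolinearity, ordering cones, fractional programming, algebraic hypersurfaces, efficient points.

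**AMS subject classifications** 90C29, 90C32, 26B25, 14P10

## 1 Introduction

Scalar pseudolinear functions are described by their level sets, which are hyperplane sections [6, 11, 15]. The family of hyperplanes is subject to no algebraic condition. Cambini and Martein [5] defined pseudolinearity with respect to a cone and studied its optimality conditions, but did not determine which vector problems the definition covers.

We show that the use of finitely many criteria imposes an algebraic condition. A linear fractional function has a hyperplane of poles. A smooth pseudolinear function without stationary points has in its place an algebraic hypersurface, locally on a dense open set and apart from finitely many scalar criteria (Theorem 3.1).

For *round* orders in at least three variables, those whose cones of improvement are smooth and positively curved, this is the only obstruction. Such an order comes from a smooth pseudolinear function on some ball if and only if its foci over some ball lie on an algebraic hypersurface. The function can then be taken rational (Theorems 4.1 and 5.1).

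For instance, let $B\subset\Re^n$, $n\ge3$, be a convex body with analytic, positively curved boundary. Order the points outside $B$ by calling a move an improvement when it heads for $B$. This order is induced on some ball by a smooth pseudolinear function exactly when $\partial B$ lies on an algebraic hypersurface. No fixed number of criteria suffices for all such algebraic bodies (Example 5.1).

The rigidity theorems for maps preserving lines or matrix orders [1, 13] concern injective maps and lead to special forms, such as fractional linear ones. Representations of cone orders by unrestricted families of monotone functions are treated in [12]. We know of no published structure theorem for the class of [5]. Our tools come from the converse of Abel's theorem [9, 16] and from coisotropic hypersurfaces [7, 10], and are credited where they are used.

## 2 Pseudolinear vector functions and their orders

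In this section we separate the order from the function inducing it, and we define its foci.

Throughout, $S\subset\Re^n$ is open and convex, $n\ge3$, and smooth means $C^\infty$. An *ordering cone* $C\subset\Re^s$ is closed, convex and pointed, with nonempty interior. We set $C^0=C\setminus\{0\}$ and denote the positive polar by $C^*$. Elements of $C^*$ and derivatives of scalar functions are row vectors.

**Definition 2.1** ([5]) *Let $\Gamma$ be $C^0$ or $intC$. A differentiable $F:S\to\Re^s$ is $(\Gamma,\Gamma)$-pseudolinear if, for all $x,y\in S$ and both signs,*
$$F(y)-F(x)\in\pm\Gamma\iff F'(x)(y-x)\in\pm\Gamma .$$

A point $x$ is *stationary* if $\lambda F'(x)=0$ for some $\lambda\in C^*\setminus\{0\}$. By separation, $x$ is not stationary exactly when $F'(x)e_x\in intC$ for some vector $e_x$. For smooth $F$ the nonstationary points form an open set, and our results apply to any ball in it.

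**Lemma 2.1** *If $F$ has no stationary points, each notion in Definition 2.1 is equivalent to*
$$F(y)-F(x)\in\pm C\iff F'(x)(y-x)\in\pm C\qquad(x,y\in S).\tag{2.1}$$

**Proof** We treat the plus sign; for the other, replace $F$ by $-F$. Let $\epsilon>0$ be small, and assume Definition 2.1.

If $F'(x)(y-x)\in C$, then $y_\epsilon=y+\epsilon e_x$ satisfies $F'(x)(y_\epsilon-x)\in intC$, so $F(y_\epsilon)-F(x)\in C$. If $F(y)-F(x)\in C$, then $y_\epsilon=y+\epsilon e_y$ satisfies $F(y_\epsilon)-F(x)\in intC$, so $F'(x)(y_\epsilon-x)\in C$. Letting $\epsilon\to0$ gives (2.1).

Assume now (2.1). The case $\Gamma=C^0$ follows from $C^0=C\setminus(-C)$. If $F(y)-F(x)\in intC$, apply (2.1) to $y-\epsilon e_x$ and add $\epsilon F'(x)e_x\in intC$. If $F'(x)(y-x)\in intC$, apply it to $y-\epsilon e_y$ and add $F(y)-F(y-\epsilon e_y)\in intC$. □

**Definition 2.2** *A pseudolinear order on $S$ is a transitive relation $\preceq$, together with closed convex cones $K(x)\ne\Re^n$ with nonempty interior, such that*
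$$x\preceq y\iff y-x\in K(x)\iff y-x\in K(y).\tag{2.2}$$
*It is induced by $F$ if, for some ordering cone $C$, the function $F$ has no stationary points, satisfies (2.1), and $K(x)=\{V:F'(x)V\in C\}$.*

Antisymmetry is not required. Every pseudolinear $F$ without stationary points induces a pseudolinear order, namely $x\preceq y\iff F(y)-F(x)\in C$. Functions inducing the same order have the same efficient and weakly efficient points on every feasible set. From (2.2),
$$V\in K(x)\iff V\in K(x+tV)\qquad\text{whenever }x+tV\in S.\tag{2.3}$$

A smooth scalar function $f$ is *increasing* if $f'(x)W\ge0$ for all $W\in K(x)$. On an open convex set this means that $f$ preserves $\preceq$.

A *boundary pair* is a pair $(x,V)$ with $0\neq V\in\partial K(x)$. It is *regular* if, near it, the condition $W\in K(y)$ reads $\Phi(y,W)\ge0$, where $\Phi$ is continuous, is differentiable at $(x,V)$, and has $\nu:=\partial_V\Phi(x,V)\ne0$. The differential $d\Phi(x,V)$ is then unique up to a positive factor.

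Suppose that the order is induced by a smooth $F$, and that $F'(x)e\in intC$ on a closed ball. On that ball we may take, for $v\perp e$,
$$\Phi(x,v+\sigma e)=\sigma+\min\left\{\frac{\lambda F'(x)v}{\lambda F'(x)e}:\lambda\in C^*,\ |\lambda|=1\right\}.\tag{2.4}$$
This function is locally Lipschitz. Hence the boundary pairs form a Lipschitz hypersurface of $\Re^{2n}$. By Rademacher's theorem almost all of them, for the $(2n-1)$-dimensional measure, are regular.

**Lemma 2.2** *Let $(x,V)$ be a regular boundary pair and $I\ni0$ a nondegenerate interval. Let $f$ be smooth and increasing near the segment $x+IV\subset S$. Suppose that $f$ is constant on the segment and that $f'$ vanishes nowhere on it. Then there are $\mu\in\Re$ and $c>0$ such that*
$$d\Phi(x,V)=\nu\,(dV+\mu\,dx),\qquad \nu V=0,\tag{2.5}$$
$$f'(x+tV)=\frac{c\,\nu}{1-\mu t}\qquad(t\in I).\tag{2.6}$$

**Proof** Set $\zeta=\partial_x\Phi(x,V)$ and $\xi(t)=f'(x+tV)$. The function $(y,W)\mapsto f'(y+tW)W$ vanishes at $(x,V)$. By (2.3) it is nonnegative at nearby points where $\Phi\ge0$. Its differential is therefore $\kappa(t)\,d\Phi$ with $\kappa(t)\ge0$. By the symmetry of the Hessian of $f$, this reads
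$$\dot\xi=\kappa\zeta,\qquad \xi+t\dot\xi=\kappa\nu .$$
So $\kappa$ is smooth and $\xi=\kappa(\nu-t\zeta)$, whence $\kappa>0$. Differentiation gives $\dot\kappa(\nu-t\zeta)=2\kappa\zeta$, and at $t=0$ we obtain $\zeta=\mu\nu$ for some $\mu$. It follows that $(1-\mu t)\xi$ has zero derivative, which is (2.6). Finally, $\xi(0)V=0$ gives $\nu V=0$. □

**Definition 2.3** *The focus of a regular boundary pair satisfying (2.5) is the point $p(x,V)=[\mu:\mu x+V]$ of the real projective space $\mathbb P^n$.*

Thus the focus is $x+V/\mu$, or the point at infinity of the line $x+\Re V$ when $\mu=0$. It depends only on the order. Geometrically, it is the point around which the line can be turned while remaining, to first order, a boundary line.

**Lemma 2.3** *If the order is induced by a smooth $F$, every regular boundary pair $(x,V)$ has a focus. Moreover, some linear combination of the entries of $F'(x+tV)$ equals $1/(1-\mu t)$ for small $t\ge0$.*

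**Proof** Take $y=x+t_0V\in S$ with $t_0>0$. Then $F(y)-F(x)\in C$. This vector is not in $intC$, since otherwise $t_0V\in intK(x)$. So some $\lambda\in C^*\setminus\{0\}$ annihilates it. The function $f=\lambda F$ is increasing and has $f(x)=f(y)$, hence it is constant on $[x,y]$. Its derivative never vanishes, and Lemma 2.2 applies. □

**Example 2.1** Let $F(x)=(Ax+b)/(cx+d)$, with positive denominator and no stationary points. For $f=\lambda F$ we have $f'(x)=(\lambda A-f(x)c)/(cx+d)$. By (2.6), all foci lie on the projective hyperplane defined by the denominator.

## 3 Algebraicity of the foci

Our purpose here is to find the counterpart of Example 2.1 for an arbitrary smooth pseudolinear function. We use the following standard facts of real algebraic geometry [2].

A *Nash* function is an analytic semialgebraic function. Given finitely many semialgebraic sets and functions, there is a finite cylindrical decomposition into Nash cells, compatible with the sets, on whose cells the functions are Nash.

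The *complexity* of a semialgebraic set or function is the least length of a first order formula defining it, real constants being allowed. By quantifier elimination, a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial whose degree is bounded in terms of the complexity. In $\mathbb P^n$ the polynomial can be taken homogeneous.

The first lemma says that the poles produced by finitely many functions on an open set of lines cannot move freely. Its vector fields are of the kind used for the converse of Abel's theorem [9, 16].

**Lemma 3.1** *Let $g_1,\dots,g_k$ be smooth on $S$ and set $N=2^{k+1}+k$. Let $\mu,c_1,\dots,c_k$ be smooth on an open set $\Omega\subset S\times(\Re^n\setminus\{0\})$, with $\mu$ nowhere zero. Suppose that on $\Omega$*
$$\sum_{j=1}^k c_j\,g_j(x+tV)=\frac1{1-\mu t}+O(t^N)\qquad(t\to0).\tag{3.1}$$
*Then $p(x,V)=x+V/\mu(x,V)$ has rank $n-1$ everywhere, and so has each map $p(x,\cdot)$.*

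**Proof** Set $w=1-\mu t$ and $\hat g_j=g_j(x+tV)$. The $n+1$ vector fields
$$D_0=\partial_t-\sum_iV_i\,\partial_{x_i},\qquad D_i=\partial_{V_i}-t\,\partial_{x_i}$$
span the kernel of the differential of $(x,V,t)\mapsto x+tV$. In particular they annihilate each $\hat g_j$. We claim that they are tangent to $\Sigma=\{w=0\}$.

If one of them, $D$, is not, shrink $\Omega$ so that $Dw$ has no zero on $\Sigma$. Consider polynomials in $t$ with smooth coefficients on $\Omega$. After further shrinking $\Omega$, any given one is either zero or of the form $w^i\tilde a$, with $\tilde a$ a polynomial having no zero on $\Sigma$. We call $i$ its order, and give the zero polynomial order $\infty$. For $a=w^i\tilde a$ and $b=w^j\tilde b$,
$$aDb-bDa=(j-i)\,w^{i+j-1}\tilde a\tilde b\,Dw+w^{i+j}(\tilde aD\tilde b-\tilde bD\tilde a).\tag{3.2}$$

Suppose that we have a relation
$$a_0+\sum_{j=1}^ra_j\hat g_j=O(t^{N'}),\qquad \deg_t a_j\le d,\qquad \operatorname{ord}a_0<\operatorname{ord}a_j\quad(j\ge1),$$
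with $a_0\neq0$. If $a_r=0$, we drop the last term. Otherwise we apply the operator $a_rD-(Da_r)$, which removes it. The new coefficients $a_rDa_j-a_jDa_r$ have degree at most $2d+1$, and the remainder is $O(t^{N'-1})$. By (3.2), the new $a_0$ has order exactly $\operatorname{ord}a_0+\operatorname{ord}a_r-1$, and the other coefficients have larger order. So we obtain a relation of the same kind with one term fewer.

By (3.1) we can start from $a_0=-1$, $a_j=wc_j$, $d=1$, $N'=N$. After $k$ steps, a nonzero polynomial of degree at most $2^{k+1}-1$ is $O(t^{N-k})$. This is impossible, and the claim follows.

The hypersurface $\Sigma$ is the graph of $1/\mu$, and $x+tV=p$ on it. Hence $p$ has rank $2n-(n+1)=n-1$. For fixed $x$ the rank is at least $n-1$, because $p-x$ determines the line $\Re V$. □

The next lemma is a real form of the classical theorem on separately algebraic functions [3], with the usual determinant argument.

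**Lemma 3.2** *Let $\phi$ be continuous on an open box of $\Re^q$. Suppose that its restrictions to the lines parallel to the axes are semialgebraic, of complexity at most $d$. Then $\phi$ is Nash on some smaller box, with complexity bounded in terms of $d$ and $q$.*

**Proof** The case $q=1$ is clear. Write $\phi(u,v)$ with $u\in\Re$ and $v\in\Re^{q-1}$. There is $d'$, depending only on $d$, such that for each $v$ the functions $u\mapsto u^a\phi(u,v)^b$, $a+b\le d'$, are linearly dependent. Let $r$ be the largest dimension of their span, attained at $v_0$.

Choose monomials $m_1,\dots,m_r$ among these, and points $u_1,\dots,u_r$, with $\det m_i(u_j,\phi(u_j,v_0))\ne0$. Add a further monomial $m_0$ and a variable point $u_0=u$. The enlarged determinant vanishes identically, so
$$\sum_{i=0}^r\Delta_i(v)\,m_i(u,\phi(u,v))=0,\qquad \Delta_0\neq0\text{ near }v_0 .$$
Apply the induction hypothesis in turn to each $\phi(u_j,\cdot)$. The minors $\Delta_i$ become semialgebraic, with controlled complexity, on a box where $\Delta_0\ne0$.

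The corresponding part of the graph of $\phi$ lies in a semialgebraic set with empty interior, hence in an algebraic hypersurface of controlled degree. Over a smaller box this hypersurface is a disjoint union of graphs of Nash functions. By continuity, $\phi$ is one of them. □

Condition (2.5) is the coisotropy condition of Cayley and of Gelfand, Kapranov and Zelevinsky; see [7, Ch. 4] and [10]. We need a local smooth version of their description of such hypersurfaces.

Fix $a\in\Re^n\setminus\{0\}$. Let $\mathbb A$ be the affine space of pairs $(\nu,\beta)$ with $\nu a=1$; such a pair represents the hyperplane $\{y:\nu y=\beta\}$. Set $x^\perp=\{(\nu,\beta)\in\mathbb A:\nu x=\beta\}$. Every affine hyperplane of $\mathbb A$ close to $x_0^\perp$ equals $x^\perp$ for some $x$ close to $x_0$.

**Lemma 3.3** *Let $M\subset S\times(\Re^n\setminus\{0\})$ be a smooth hypersurface with tangent spaces $\nu(dV+\mu\,dx)=0$, where $\nu,\mu$ are smooth, $\nu V=0$ and $\nu a=1$. Set $\gamma=(\nu,\nu x):M\to\mathbb A$. Suppose that $\gamma$ has constant rank $\rho$ along the fibres $M_x$. Then, near any point of $M$:*

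*i) $\gamma$ is a submersion onto a manifold $Z$ of dimension $\rho+1$, transversal to $x^\perp$;*

*ii) $(x,V)\mapsto(x,\gamma(x,V))$ is an open map into $\{(x,\eta):\eta\in Z\cap x^\perp\}$;*

*iii) for $(p_0,p')=(\mu,\mu x+V)$, the linear form $(\tilde\nu,\tilde\beta)\mapsto\tilde\nu p'-\tilde\beta p_0$ vanishes at $\eta=\gamma(x,V)$ and on $T_\eta Z$.*

**Proof** Set $\omega=dV+\mu\,dx$, and let $E\subset TM$ be the hyperplane $\nu\,dx=0$. The exterior derivative of the identity $\nu\omega=0$ gives
$$d\nu(u)\,\omega(u')=d\nu(u')\,\omega(u)\qquad(u,u'\in E).$$
The form $\omega$ maps $E$ into $\ker\nu$, and maps $TM_x\subset E$ isomorphically onto $\ker\nu$. Hence $E=TM_x\oplus\ker(\omega|_E)$. For $u$ in the second summand, $d\nu(u)$ annihilates $\ker\nu$ and $a$, so it is zero.

With $\beta=\nu x$ we have $d\beta-(d\nu)x=\nu\,dx$. Therefore $d\gamma(E)=d\gamma(TM_x)$, while vectors outside $E$ are mapped transversally to $x^\perp$. The constant rank theorem gives i).

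The fibre $M_x$ is then mapped submersively to the $\rho$-dimensional manifold $Z\cap x^\perp$, which gives ii).

For iii), we have $\nu p'-\beta p_0=\nu V=0$. Differentiating $\nu V=0$, we also get $(d\nu)p'-p_0\,d\beta=(d\nu)V-\mu\,\nu\,dx=-\nu\omega=0$. □

**Theorem 3.1** *Let $F:S\to\Re^s$ be smooth and pseudolinear with respect to an arbitrary ordering cone, without stationary points. Every nonempty open subset of $S$ contains a ball $U$ with the following property. There are a nonzero homogeneous polynomial $P$ in $n+1$ variables and nonconstant smooth scalar pseudolinear functions $f_1,\dots,f_r$ on $U$ such that almost every boundary pair $(x,V)$ with $x\in U$ satisfies*
$$P(p(x,V))=0\qquad\text{or}\qquad f_j'(x)V=0\ \text{ for some }j.$$
*The degree of $P$ and the number $r\geq0$ are bounded in terms of $n$ and $s$ only.*

**Proof** Here "bounded" means bounded in terms of $n$ and $s$. We start from a ball $U$ on which (2.4) holds, and replace it finitely many times by a smaller ball.

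*A finite decomposition.* Let $g_1,\dots,g_k$, with $k=ns$, be the entries of $F'$, and let $N=2^{k+1}+k$. Let $J(x)\in\Re^L$ list the derivatives of order less than $N$ of the $g_j$ at $x$. For any $J\in\Re^L$, let $\pi_j(J,\cdot)$ be the corresponding Taylor polynomials. Call $\mu$ *admissible* for $(J,V)$ if the polynomial identity
$$\sum_jc_j\,\pi_j(J,tV)=\sum_{i<N}\mu^it^i$$
has a solution $c\in\Re^k$. By Vandermonde's determinant, there are at most $k$ admissible values. By Lemma 2.3, the number $\mu$ of a regular boundary pair is admissible for $(J(x),V)$.

Admissibility is a semialgebraic condition depending only on $n$ and $s$. Fix a cylindrical Nash decomposition of $\Re^L\times\Re^n$, compatible with $V=0$, such that on each cell the admissible values and their least-norm solutions $c$ are Nash functions. We also require each admissible function to be identically zero or nowhere zero.

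The cells of $\Re^L$ are locally closed and finite in number, so the preimage under $J$ of one of them, $\Delta$, has interior in $U$. Shrink $U$ so that $J(U)\subset\Delta$. The cells over $\Delta$ then divide $U\times(\Re^n\setminus\{0\})$ into boundedly many smooth manifolds $M$. Each has a parametrization
$$(x,z)\mapsto(x,V),\qquad V=\Theta(J(x),z),\qquad z\in\,]0,1[^q,$$
where $\Theta$ belongs to a fixed finite list of Nash maps. For fixed $x$, both $V$ and $\partial_xV$ are analytic in $z$.

We treat the manifolds $M$ one after another, and finally multiply the polynomials obtained. If $q\le n-2$, then $M$ is negligible.

*The case $q=n$.* Let $\mu$ be an admissible function on the open set $M$. If $\mu\equiv0$, the corresponding foci lie on the hyperplane at infinity.

Otherwise Lemma 3.1 applies to $p=x+V/\mu$. By the constant rank theorem, the image of a small neighbourhood of a point $(x_0,V_0)\in M$ is contained in $p(x_0,M_{x_0})$. This set is semialgebraic, of dimension $n-1$ and bounded complexity. So a nonzero polynomial of bounded degree vanishes at $p(x,V)$ for all $(x,V)$ near $(x_0,V_0)$. By analyticity in $z$, it does so on all of $M_x$ for $x$ in a smaller ball. We repeat this for each admissible function.

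*The case $q=n-1$.* Let $\nu$ be a smooth unit normal to the fibres $M_x$, and set $\zeta=-\nu\,\partial_xV$. Both are analytic in $z$, and $TM$ is given by $\nu\,dV+\zeta\,dx=0$. Call a point of $M$ *good* if $\nu V=0$ and $\zeta$ is a multiple $\mu\nu$ of $\nu$.

The locally Lipschitz function $\Phi|_M$ has zero differential at almost every point of its zero set. By (2.5), almost every boundary pair in $M$ is therefore good, with the same $\mu$.

Suppose that some point of $M$ is not good. For $x$ in a smaller ball, the good points of $M_x$ then form a proper analytic subset. By Fubini's theorem, the boundary pairs in $M$ are negligible.

We may thus assume that all points are good, so that $\mu$ is smooth on $M$ and analytic in $z$. Choose $(x_0,z_0)$ where the rank $\rho$ of $\partial_z\nu$ is largest. Near this point, rescale $\nu$ so that $\nu a=1$ for a suitable $a$, and apply Lemma 3.3.

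If $\rho=0$, then $Z$ is a curve $(\nu(\sigma),\beta(\sigma))$ transversal to $x_0^\perp$. For $x$ in a small ball, the equation $\nu(\sigma)x=\beta(\sigma)$ has exactly one solution $\sigma=f(x)$ in a fixed small interval. The function $f$ is smooth, and $f'(x)$ is a nonzero multiple of $\nu(f(x))$. Hence
$$f(y)=f(x)\iff f'(x)(y-x)=0,$$
which characterizes scalar pseudolinearity [5, Theorem 2.1]. We have $f'(x)V=0$ near $(x_0,z_0)$, and so on whole fibres by analyticity.

If $\rho\ge1$, write $Z$ near $\eta_0=\gamma(x_0,z_0)$ as the graph of a map $\phi$ over $T_{\eta_0}Z$, along a complement parallel to $x_0^\perp$. Let $H_0\subset T_{\eta_0}Z$ be the hyperplane cut out by $x_0^\perp$. Every affine hyperplane $H$ close to $H_0$ extends along this complement to some $x^\perp$, with $x$ close to $x_0$.

By Lemma 3.3 ii), in a fixed neighbourhood of $\eta_0$ the graph of $\phi|_H$ coincides with $\gamma(x,\Pi)$, where $\Pi$ is a fixed small box around $z_0$. It is thus semialgebraic of bounded complexity.

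Since $\dim H_0=\rho\ge1$, we can choose a basis of $T_{\eta_0}Z$ whose vectors are all close to one nonzero vector of $H_0$. Every line near the origin in one of these directions lies in such a hyperplane $H$. Lemma 3.2, applied to each component of $\phi$, gives a nonempty open subset $Z_1\subset Z$ which is a Nash manifold of bounded complexity.

For $\eta\in Z_1$, the vector $\eta$ and the space $T_\eta Z_1$ span a subspace of dimension $\rho+2$ in $\Re^{n+1}$. The points of $\mathbb P^n$ annihilating at least one of these subspaces form a semialgebraic set of bounded complexity, of dimension at most
$$(\rho+1)+(n-\rho-2)=n-1.$$
So a nonzero homogeneous polynomial of bounded degree vanishes on this set. By Lemma 3.3 iii), it vanishes at $[\mu:\mu x+V]$ throughout the open set $\gamma^{-1}(Z_1)$. By analyticity, it does so on all of $M_x$ for $x$ in a smaller ball. □

**Corollary 3.1** *If, in addition, no cone $K(x)$ has a face of dimension $n-1$, then $P$ vanishes at the focus of almost every boundary pair over $U$.*

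**Proof** The hyperplane $\ker f_j'(x)$ meets $\partial K(x)$ in a set of zero $(n-1)$-dimensional measure. Apply Fubini's theorem. □

## 4 Rational pseudolinear functions

We turn to the construction of a pseudolinear function with a prescribed order.

**Definition 4.1** *A pseudolinear order is round if:*

*i) $K(x)\setminus\{0\}=\{V:\Phi(x,V)\ge0\}$, where $\Phi$ is smooth on $S\times(\Re^n\setminus\{0\})$ and $\partial_V\Phi\ne0$ at its zeros;*

*ii) each $K(x)$ is pointed, and the boundary of a compact base of $K(x)$ has positive Gauss curvature.*

*It is analytic if, moreover, the boundary pairs form an analytic hypersurface.*

In this section the order is round. By ii) and compactness, for $x$ in a compact set there is $c>0$ such that
$$\nu W\ge c\,|W-V|^2\tag{4.1}$$
for all unit vectors $V\in\partial K(x)$ and $W\in K(x)$, where $\nu$ is the unit inner normal at $V$.

Off the diagonal, the relation $q\preceq x$ is defined both by $\Psi(q,x):=\Phi(q,x-q)\ge0$ and by $\Phi(x,x-q)\ge0$. At a zero, the two differentials are therefore positively proportional. By transitivity, $x+K(x)$ lies in $q+K(q)$ near $x$, so $K(x)$ and $K(q)$ have a common inner normal $\nu$ at $x-q$. Thus, at every zero of $\Psi$,
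$$\partial_x\Psi=\nu,\qquad\partial_q\Psi=-\kappa\nu,\qquad\kappa>0 .\tag{4.2}$$
In particular (2.5) holds at every boundary pair, and the focus depends smoothly on the pair.

We shall use Geroch's volume functions [8]. For a smooth $\chi\ge0$ with compact support in $S$, set
$$T_\chi(y)=\int_{u\preceq y}\chi(u)\,du=\int_{K(y)}\chi(y-W)\,dW .$$
This function is increasing by transitivity, and polar coordinates show that it is smooth.

We say that $\chi$ *surrounds* $x$ if it vanishes near $x$ and is positive on a sphere centred at $x$. Its support may be arbitrarily close to $x$. In this case
$$T_\chi(x)>0,\qquad T_\chi'(x)W>0\quad\text{for }W\in K(x)\setminus\{0\}.\tag{4.3}$$
Indeed, the derivative is the integral of $\chi\,(\partial_x\Psi\,W)/|\partial_q\Psi|$ over $x-\partial K(x)$. By (4.1) and (4.2), the factor $\partial_x\Psi\,W$ is positive off at most one ray.

**Lemma 4.1** *Let $Y\subset S$ be compact and convex. Let $(a,V)$ be a boundary pair with $a\in Y$ and $|V|=1$, and set $\ell=a+\Re V$. There is a function $\phi$, smooth near $Y$ and constant on $\ell\cap Y$, such that*
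$$\phi'(x)W\ge c\left(\operatorname{dist}(x,\ell)^2+|W-V|^2\right)\tag{4.4}$$
*for all $x\in Y$ and all unit $W\in K(x)$. The constant $c>0$ and a $C^4$ bound for $\phi$ on $Y$ can be chosen independently of $(a,V)$.*

**Proof** *Near the line.* Take $q\in\ell\cap S$ strictly before $\ell\cap Y$, and $e\in intK(q)$. Let $\psi\ge0$ be smooth on $\Re$, with $\psi(0)>0$ and support close to $0$. Define the increasing function
$$\phi_{q,e}(x)=\int_{\{\tau\,:\,q+\tau e\preceq x\}}\psi(\tau)\,d\tau .$$
By (4.2), for small $\tau$ the function $\tau\mapsto\Psi(q+\tau e,x)$ has negative derivative at each zero. So it has at most one small zero $\tau(x)$, which depends smoothly on $x$. Hence $\phi_{q,e}$ is smooth near $Y$. It is constant on $\ell$ beyond $q$, where $\tau=0$.

Near $\ell\cap Y$, the derivative $\phi'_{q,e}(x)$ is a positive multiple of the inner normal to $K(x)$ at $V_{q,e}(x)$, the unit vector in the direction $x-q-\tau(x)e$. For $x\in\ell$ beyond $q$ and $z\perp V$,
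$$V_{q,e}(x+z)=V+\frac{z-(\tau'(x)z)\,\bar e}{|x-q|}+O(|z|^2).\tag{4.5}$$
Here $\bar e$ is the component of $e$ orthogonal to $V$, and $\tau'(x)$ is a positive multiple of the common normal $\nu$ along $\ell$.

We use three pairs $(q_1,e_1)$, $(q_1,e_2)$, $(q_2,e_3)$, with $q_1\ne q_2$ and with $\bar e_1,\bar e_2$ linearly independent. This is possible since $n\ge3$. Suppose that the three linear terms in (4.5) agree at some $z$. The first two give $\nu z=0$, and the third then gives $z=0$.

Consequently, near $\ell\cap Y$ the three directions $V_1,V_2,V_3$ satisfy
$$\max_{i,j}|V_i-V_j|\ge c_1\operatorname{dist}(x,\ell),\qquad |V_i-V|\le c_2\operatorname{dist}(x,\ell).$$
By (4.1), the sum $\phi_0$ of the three functions has $\phi_0'(x)W\ge c_3\sum_i|W-V_i|^2$. This gives (4.4) for $\phi_0$ near $\ell\cap Y$.

*Away from the line.* Choose $q^-,q^+\in\ell\cap S$ strictly before and after $\ell\cap Y$. If $q^-\preceq x\preceq q^+$, then $\nu(x-q^-)$ and $\nu(q^+-x)$ are nonnegative with sum zero, so $x\in\ell$ by (4.1). Thus every $x\in Y\setminus\ell$ satisfies $x\not\preceq q^+$ or $q^-\not\preceq x$.

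In the first case, take $\chi$ surrounding $x$ such that $u\not\preceq q^+$ throughout its support. Then $T_\chi$ vanishes on $\ell\cap Y$ and satisfies (4.3). In the second case, use $y\mapsto-\int_{y\preceq u}\chi(u)\,du$ in the same way. By compactness, adding finitely many of these increasing functions to $\phi_0$ gives (4.4) on all of $Y$.

*Uniformity.* For pairs close to $(a,V)$, keep the vectors $e_i$ and the functions $\psi,\chi$, and move the points $q_1,q_2,q^\pm$ with the line. The support conditions are open, and $\phi_0$ depends smoothly on the data, so the estimates persist. The set of pairs is compact, which gives uniform constants. □

For a homogeneous $P$ and $x\in\Re^n$ we write $P(x)=P(1,x)$.

**Theorem 4.1** *Consider a round order on $S$, and let the homogeneous polynomial $P$ vanish at all its foci. Let $U$ be open and convex, with compact closure in $S$, and suppose that $P$ has no zero on $\overline U$. Then there are an integer $m$ and an ordering cone $C$ such that*
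$$F(x)=\left(\frac{x^\alpha}{P(x)}\right)_{|\alpha|\le m}\tag{4.6}$$
*is pseudolinear on $U$, has no stationary points, and induces the given order on $U$.*

**Proof** Choose compact convex sets $X,Y\subset S$ with $\overline U\subset intX$, $X\subset intY$ and $P\ne0$ on $Y$. Let $\mathcal R_m$ be the space of functions $R/P$ with $\deg R\le m$. Fix a continuous field of unit vectors $e(x)\in intK(x)$.

*A rational function for each boundary line.* Let $(a,V)$ be a boundary pair with $a\in X$ and $|V|=1$, and take $\phi$ from Lemma 4.1. By (4.4), $\phi'\ne0$. So Lemma 2.2 gives $\phi'(a+tV)=\xi/(1-\mu t)$ on $\ell\cap intY$, where $\xi$ is an inner normal to $K(a)$ at $V$.

Since $P$ vanishes at the focus,
$$P(a+tV)=(1-\mu t)\,Q(t)$$
for a polynomial $Q$ with $\deg Q\le\deg P$. The quantities $\xi$ and $\mu$, and the coefficients of $Q$, are uniformly bounded.

Write $x=a+tV+z$, with orthonormal coordinates $z_i$ on $V^\perp$, and set $\phi_1(x)=(\xi z)\,Q(t)/P(x)$. Then $\phi-\phi(a)-\phi_1$ vanishes with its first derivatives on $\ell\cap intY$. Multiply it by a fixed cutoff function, supported in $intY$ and equal to $1$ near $X$. Taylor's formula in $z$ gives
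$$\phi-\phi(a)-\phi_1=\sum_{i,j}z_iz_j\,b_{ij}\qquad\text{on }X,$$
with $b_{ij}$ bounded in $C^2$ on a closed ball containing $X$, uniformly in $(a,V)$.

Such a family is relatively compact in $C^1$. Given $\epsilon>0$, all its members can therefore be approximated within $\epsilon$ in $C^1$ by polynomials $\tilde b_{ij}$ of uniformly bounded degree. Set
$$f_{a,V}=\phi_1+\sum_{i,j}z_iz_j\,\tilde b_{ij}.$$
These functions form a bounded subset of one space $\mathcal R_m$. Each vanishes on its segment $\ell\cap X$ and has derivative $\xi$ at $a$. Since $dz_i(V)=0$, for unit $W$ and $x\in X$ we have
$$|(f_{a,V}-\phi)'(x)W|\le c_4\,\epsilon\left(|z|^2+|z|\,|W-V|\right).$$
For small $\epsilon$, every $f_{a,V}$ therefore satisfies (4.4) on $X$ with $c/2$ in place of $c$.

In particular $f_{a,V}$ is increasing on $X$. The expression $\operatorname{dist}(x,\ell)^2+|e(x)-V|^2$ never vanishes, because $V\in\partial K(x)$ for $x\in\ell$. By compactness, $f'_{a,V}(x)e(x)$ has a uniform positive lower bound.

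*Separation of pairs.* Let $x,y\in\overline U$ with $x\not\preceq y$. We look for an increasing $f\in\mathcal R_m$ with $f(y)<f(x)$. Fix $\sigma>0$ so that $y^+=y+\sigma e(y)\in X$ for all $y\in\overline U$.

Suppose first that $x\preceq y^+$, and let $y'$ be the first point of $[y,y^+]$ with $x\preceq y'$. Then $y'\ne y$, and $y'\in x+\Re V$ for some unit $V\in\partial K(x)$. Hence
$$f_{x,V}(y)<f_{x,V}(y')=f_{x,V}(x).$$

Consider next the closure in $\overline U\times\overline U$ of the set of pairs with $x\not\preceq y^+$. It contains no pair with $x\preceq y$, since that relation implies the open condition $y^+-x\in intK(x)$. For each pair in this compact set, a function $\chi$ surrounding $x$ with small support gives $T_\chi(x)>0=T_\chi(y)$. So finitely many $T_\chi$ separate all these pairs, with a uniform gap.

By (4.3), there is also a finite sum $T_0$ of volume functions with $T_0'(x)W>0$ for all $x\in X$ and $W\in K(x)\setminus\{0\}$. Add a small positive multiple of $T_0$ to each $T_\chi$. Approximate the results, and $T_0$ itself, by polynomials in $C^1(X)$. We obtain finitely many polynomials $h_i$ with the same strict positivity, which still separate these pairs. Enlarge $m$ so that $h_i\in\mathcal R_m$.

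*The cone.* Let $\mathcal G\subset\mathcal R_m$ be the closed convex hull of all the $f_{a,V}$ and of small balls around the $h_i$. It is compact, with nonempty interior. All its members are increasing on $X$ and satisfy $f'(x)e(x)>0$ there. The cone generated by $\mathcal G$ is thus closed and pointed, with nonempty interior. Under the identification $\lambda\mapsto\lambda F$, it is $C^*$ for an ordering cone $C$, and $F$ has no stationary points.

The forms $f'_{x,V}(x)$ give, up to positive factors, all inner normals of $K(x)$ at its nonzero boundary points. Hence $F'(x)W\in C\iff W\in K(x)$. By the preceding step, $F(y)-F(x)\in C\iff x\preceq y$ on $U$. Together with (2.2), these two equivalences give (2.1). □

## 5 Round orders in vector optimization

The two preceding sections combine into a characterization. In it the number of criteria and the ordering cone are free, and $n\ge3$ as before.

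**Theorem 5.1** *For a round order on $S$ the following are equivalent:*

*i) on some ball, the order is induced by a smooth pseudolinear function;*

*ii) the foci of the boundary pairs over some ball lie on an algebraic hypersurface;*

*iii) on some ball, the order is induced by a rational pseudolinear function of the form (4.6).*

*For an analytic round order, these conditions hold if and only if one algebraic hypersurface $P=0$ contains all the foci. The order is then induced by a function (4.6) on every open convex set with compact closure in $S\setminus\{P=0\}$.*

**Proof** i) ⇒ ii) follows from Corollary 3.1 and the continuity of the focus. For ii) ⇒ iii), apply Theorem 4.1 inside the given ball, to a smaller ball whose closure misses the hypersurface. The implication iii) ⇒ i) is clear.

In the analytic case, the focus is an analytic map on the manifold of boundary pairs. This manifold is connected because $n\ge3$. So a polynomial vanishing at the foci over one ball vanishes at all foci, and Theorem 4.1 applies on $S$. □

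**Corollary 5.1** *Let a smooth pseudolinear function $F$ induce a round order. Every point of a dense open subset of $S$ has a neighbourhood $U$ carrying a rational function, pseudolinear for a suitable cone, which has the same efficient and weakly efficient points as $F$ on every subset of $U$.*

**Proof** Apply Theorem 5.1 in every ball of $S$. □

**Example 5.1** Let $B$ be a convex body with analytic boundary of positive Gauss curvature, and let $S$ be disjoint from $B$. Let $K(x)$ be the cone generated by $B-x$, so that $x\preceq y$ means $y\in\operatorname{conv}(B\cup\{x\})$. This is the closed form of the order of Busemann's timelike Funk geometry [4, 14]. It is a round pseudolinear order.

Let $V=b-x$ be tangent to $B$ at $b$. The function $y\mapsto\Phi(y,b-y)$ is nonnegative and vanishes at $x$. Hence $\mu=1$ in (2.5), and the focus is $b$. The tangent hyperplanes at points close to $b$ pass close to $x$, so the foci over any ball contain an open piece of $\partial B$.

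By Theorem 5.1, *the order is induced on some ball by a smooth pseudolinear function if and only if $\partial B$ lies on an algebraic hypersurface.*

Take in particular
$$B=\{x:x_1^2+\dots+x_{n-1}^2+g(x_n)\le2\}.$$
For $g(t)=\cosh t$ the boundary is not algebraic. So no smooth pseudolinear function induces the order on any ball, whatever the cone.

For $g(t)=t^2+t^{2k}$, set $P(x)=x_1^2+\dots+x_{n-1}^2+g(x_n)-2$. The order is induced by a function (4.6) on every bounded open convex set whose closure misses $B$.

Every polynomial vanishing on an open piece of this $\partial B$ is divisible by $P$. Indeed, it vanishes on all of $\partial B$ by analyticity, and its remainder modulo $P$ in the variable $x_1$ is then zero by the symmetry $x_1\mapsto-x_1$. Since $\deg P=2k$, the bound in Theorem 3.1 shows that the number of criteria needed on any ball tends to infinity with $k$.

Round orders also retain the extreme point property, which motivates simplex-like methods in [5]. A point $x\in X$ is weakly efficient, for maximization, if no $y\in X$ has $y-x\in intK(x)$.

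**Theorem 5.2** *For a round order and a nonempty compact convex set $X\subset S$, the weakly efficient set is a nonempty union of faces of $X$. In particular it contains an extreme point.*

**Proof** Lemma 3.3 applies locally to the manifold of boundary pairs, with $\rho=n-2$. By its part ii), a hyperplane $H$ tangent to $x+K(x)$ is tangent to $y+K(y)$ for all $y\in H$ near $x$.

The points $y\in H\cap S$ thus fall into three open sets, according as $H$ is tangent to $y+K(y)$, meets its interior, or meets it only at $y$. By connectedness, only one of these cases occurs.

Let $x$ be weakly efficient. Separation gives $\nu\ne0$, nonnegative on $K(x)$, with $\nu(y-x)\le0$ on $X$. Set $H=x+\ker\nu$. By the above and by continuity, $\nu$ is nonnegative on $K(y)$ for all $y\in H\cap S$. So the whole face $X\cap H$ is weakly efficient.

Finally, (4.3) gives a smooth function whose derivative is positive on $K(x)\setminus\{0\}$ for all $x\in X$. Any of its maximum points on $X$ is weakly efficient. □

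**Remark 5.1** Theorem 3.1 assumes nothing about the shape of the cones $K(x)$, but the converse has been proved only for round orders. The cone $C$ in Theorem 4.1 is constructed from the order and from $U$; it is not prescribed in advance. We make no claim about the structure of $F$ at stationary points.

## References

[1] Artstein-Avidan S. and Slomka B. A., *The fundamental theorems of affine and projective geometry revisited*, arXiv:1604.01762.

[2] Bochnak J., Coste M. and Roy M.-F., *Real algebraic geometry*, Springer, 1998.

[3] Bochner S. and Martin W. T., *Several complex variables*, Princeton University Press, 1948.

[4] Busemann H., *Timelike spaces*, Dissertationes Math., 53, 1967.

[5] Cambini A. and Martein L., *Pseudolinearity in scalar and vector optimization*, Report n. 211, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2001.

[6] Chew K. L. and Choo E. U., *Pseudolinearity and efficiency*, Math. Prog., 28, 1984, 226-239.

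[7] Gelfand I. M., Kapranov M. M. and Zelevinsky A. V., *Discriminants, resultants, and multidimensional determinants*, Birkhäuser, 1994.

[8] Geroch R., *Domain of dependence*, J. Math. Phys., 11, 1970, 437-449.

[9] Griffiths P. A., *Variations on a theorem of Abel*, Invent. Math., 35, 1976, 321-390.

[10] Kohn K., *Coisotropic hypersurfaces in Grassmannians*, arXiv:1607.05932.

[11] Komlósi S., *First and second order characterizations of pseudolinear functions*, Eur. J. Oper. Res., 67, 1993, 278-286.

[12] Minguzzi E., *Causality theory for closed cone structures with applications*, arXiv:1709.06494.

[13] Mori M. and Šemrl P., *Loewner's theorem for maps on operator domains*, arXiv:2006.04488.

[14] Papadopoulos A. and Yamada S., *Timelike Hilbert and Funk geometries*, arXiv:1602.07072.

[15] Rapcsák T., *On pseudolinear functions*, Eur. J. Oper. Res., 50, 1991, 353-360.

[16] Wood J. A., *A simple criterion for local hypersurfaces to be algebraic*, Duke Math. J., 51, 1984, 235-237.
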